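# READOUT TAILS AND SHARPNESS RESTITUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent (GD) started slightly above its stability threshold lowers the sharpness of a wide network and stops below the threshold. The known amplitude–sharpness law makes this rebound elastic: the final deficit equals the initial excess. Its feedback coefficient, however, requires four moments of the readout weights, while the tangent kernel requires only two. We determine what happens in between. For smooth, nondegenerate two-layer networks with any fixed number of residuals and readout tail index $\alpha>2$, GD from random initialization interpolates, and the ratio of deficit to excess tends to $\min\{1,\alpha/2-1\}$. Every ratio in $(0,1]$ occurs with one population kernel. Even for irregular tails no other limit is possible, and the rebound is elastic exactly when the squared readout lies in the Gaussian domain of attraction. These results follow from an equal-area law for the whole trajectory. For $\alpha<4$, the critical window has size $m^{2/\alpha-1+o(1)}$ at width $m$, and within it a Poisson family of neurons stabilizes training by moving distances of order one.

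## 1 INTRODUCTION

Suppose the step size $\eta$ times the initial sharpness equals $2+\delta$, with $\delta>0$ small. The residual of GD oscillates and grows, the oscillation lowers sharpness, and training ends at an interpolant where the same product equals $2-\mathsf R\delta$. By analogy with a bouncing ball, we call $\mathsf R$ the *restitution*. Which property of the initialization determines it?

Anonymous (2026) proves that, for one residual and $\delta$ of order $m^{-1/2}$, amplitude and sharpness follow an ellipse whose shape is set by a tangent-drift coefficient $\mathcal D$. When the excess dominates the initial residual, the symmetry of the ellipse gives $\mathsf R=1$ for every $\mathcal D>0$. The same paper shows that the population kernel uses the second moment of the readout $A$, whereas $\mathcal D$ uses the fourth. Between these moments lie networks with the usual Gaussian output and deterministic kernel, but with $\mathcal D=\infty$.

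We show that these networks rebound inelastically. If $\Pr(|A|>t)$ is regularly varying with index $-\alpha<-2$, then, as $m\to\infty$ and afterwards $\delta\to0$,

$$\mathsf R\ \longrightarrow\ \min\Big\{1,\ \frac\alpha2-1\Big\}$$

in probability (Theorem 5.1). Under our nondegeneracy conditions, the limit does not depend on the activation, inputs, labels or hidden-weight law. Student readouts with three degrees of freedom give $1/2$, while Gaussian readouts with the same kernel give $1$ (Corollary 5.3). Inserting the finite empirical value of $\mathcal D$ into the ellipse cannot produce this result, since every such ellipse has $\mathsf R\ge1$.

The law has a converse that requires no regular variation. If $A$ has a finite moment beyond the second, any limiting restitution obeys the same formula, with $\alpha$ the supremum of the finite moment orders. The limit exists and equals one exactly when $A^2$ satisfies a central limit theorem under some normalization (Theorem 5.2).

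The proof measures time by accumulated loss. Each neuron descends its own contribution to sharpness at a speed proportional to $A^2$, so the heaviest neurons exhaust their contributions first. Summing over neurons gives a nonlinear response curve. Training stops when the areas of this curve above and below the threshold balance (Theorem 4.2).

The same theorem describes the critical window, where the initial residual still matters. Four moments suffice there for the ellipse, with any fixed number of residuals (Corollary 6.1). For $\alpha<4$, the response curve stays random at infinite width, and individual neurons move by order one although the loss remains bounded (Corollary 6.2).

## 2 RELATED WORK

**Catapults and self-stabilization.** Lewkowycz et al. (2020) identified the catapult phase, and Zhu et al. (2022) analyzed it in quadratic models. Damian et al. (2023) derived amplitude–sharpness feedback from a cubic expansion, which Berthier (2026) develops by formal multiple-scale analysis. Hofmann (2026, Section 5.3) computes the endpoint of a near-edge burst in a two-factor model from an averaged conservation law. Our response is not determined by any fixed number of derivatives: it has infinite initial slope.

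The closest result is Theorem 6.1 of Anonymous (2026), from which we take the model, the step calibration and the pairing of updates. That theorem treats one residual under an eighth-moment envelope. It allows general additive blocks and gives an error rate. We restrict to linear readouts and give no rate, but allow several residuals, infinite fourth moments and much larger detunings.

**Motion along minima.** Arora et al. (2022) relate edge-of-stability dynamics to a sharpness-reducing flow. MacDonald & Vidal (2026) prove a normal form near flat minima in which the squared amplitude sets the speed of this flow, and Gan (2026) studies convergence at the threshold. Our clock uses the same idea. Those analyses concern a fixed smooth loss, whereas our estimates must hold while the rescaled drift diverges. Area balance is the classical entry–exit principle of slow–fast systems (De Maesschalck & Schecter, 2016). Our contribution is to identify the curve to which it applies and to prove it for GD from initialization.

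**Heavy-tailed networks.** Infinite-variance initializations produce stable output processes and random tangent kernels (Jung et al., 2021; Favaro et al., 2022). Caron et al. (2023) obtain feature learning through unequal node scalings. Our networks have finite variance and equal scalings, so neither the limiting output law nor the limiting kernel reveals their tails. Random matrices offer an analogy: below four moments, the extreme eigenvalues of a Wigner matrix become Poissonian (Auffinger et al., 2009).

## 3 SETUP AND THE RESTITUTION COEFFICIENT

A block $\theta_j=(A_j,\omega_j)$ consists of a scalar readout and a hidden parameter in a fixed Euclidean space. Given an $\mathbb R^n$-valued feature map $\varphi$ and a fixed target $y\in\mathbb R^n$, put $\psi(A,\omega):=A\varphi(\omega)$ and

$$r(\theta):=\frac1{\sqrt m}\sum_{j=1}^m\psi(\theta_j)-y,\qquad L:=\frac{|r|^2}{2n},\qquad K(\theta):=\frac1m\sum_{j=1}^mD\psi(\theta_j)D\psi(\theta_j)^\top .$$

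GD trains both layers. We write $r_k,K_k$ for the values at its iterate $\theta^k$. We also write $\varphi_v:=v^\top\varphi$, $\psi_v:=v^\top\psi$ and $m_i:=\mathbb EA^i$.

**Assumption 3.1 (Standing hypotheses).**

1. The map $\varphi$ is $C^3$, with bounded derivatives of orders one to three.
2. The initial blocks are i.i.d. copies of $(A,\omega)$, where $A$ and $\omega$ are independent, $\mathbb E|\omega|^4<\infty$, $m_1=0$ and $0<m_2<\infty$. If $m_4<\infty$, we also require $m_3=0$.
3. The population kernel $\bar K:=\mathbb EK_0$ is positive definite. Its largest eigenvalue $\mu$ is simple, with unit eigenvector $e$.
4. With $q:=|\nabla\varphi_e|^2$, we have $c_0:=\frac12\mathbb E|\nabla q(\omega)|^2>0$ and $\mathbb E\varphi_e(\omega)^2+(e^\top y)^2>0$.

The last condition prevents the top residual from starting at zero. To interpret $c_0$, put

$$V:=D^2\psi_e\nabla\psi_e=\big(Aq,\ \varphi_e\nabla\varphi_e+\tfrac12A^2\nabla q\big),\qquad \mathcal D:=\frac4{n^2}\mathbb E|V|^2. \tag{1}$$

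For $m_4<\infty$, this is the tangent functional of Anonymous (2026, Theorem 5.2). The coefficient of $m_4$ in $\mathcal D$ is $2c_0/n^2$, so $c_0>0$ says that the drift does depend on the fourth moment. This excludes linear activations. It also implies $\mathcal D>0$, because $q>0$ wherever $\nabla q\ne0$.

Define the detuning by $\Delta_k:=\eta\lambda_{\max}(K_k)/n-2$. We use the constant step

$$\eta:=\frac{n(2+\delta)}{\lambda_{\max}(K_0)},$$

so that $\Delta_0=\delta$; on the asymptotically negligible event $K_0=0$, set $\eta=0$. At an interpolant, $\lambda_{\max}(K)/n$ is the largest eigenvalue of the loss Hessian. An interpolant is *regular* if $K$ is positive definite there.

For $\delta>0$, put $\mathsf R_m(\delta):=-\Delta_\infty/\delta$ if GD converges to a regular interpolant, and $\mathsf R_m(\delta):=\infty$ otherwise. The initialization *has restitution* $\gamma\in\mathbb R$ if

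$$\lim_{\delta\downarrow0}\ \limsup_{m\to\infty}\ \mathbb E\big[1\wedge|\mathsf R_m(\delta)-\gamma|\big]=0. \tag{2}$$

## 4 AN EQUAL-AREA TRAJECTORY LAW

Let $b$ be a readout scale. Neurons with $|A|\approx b$ will be those that move by order one. Define

$$\xi:=\frac{A^2}{b^2},\qquad \epsilon:=H(b):=\mathbb E[A^2(1\wedge\xi)],\qquad N:=\frac{m\epsilon}{b^2},\qquad \Lambda_b(\cdot):=\frac{\mathbb E[A^2(1\wedge\xi);\ \xi\in\cdot\,]}{H(b)}.$$

The function $H$ is continuous, positive and nonincreasing, and tends to zero. It sets the scale of the sharpness drop. The probability measure $\Lambda_b$ records which neurons supply that drop.

**Assumption 4.1 (Scaling).** Along a sequence of widths $m\to\infty$, we have $b\to\infty$ and $\delta/\epsilon\to d_0\in\mathbb R$, and $\Lambda_b$ converges weakly to a probability measure $\Lambda$ on $[0,\infty)$. Moreover, either $N\to1$ (the *critical regime*), or $N\to\infty$ and $d_0>0$ (the *catapult regime*).

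Let $\Phi_t$ be the flow of $\dot\omega=-\frac12\nabla q(\omega)$, and put

$$g(t,\omega):=q(\omega)-q(\Phi_t\omega),\qquad \bar g(t):=\mathbb Eg(t,\omega).$$

Both functions are nondecreasing in $t$. Also $0\le g\le C(1\wedge t)$ and $\bar g'(0)=c_0$, so $\bar g(t)\asymp1\wedge t$.

Let $\nu(d\xi):=\Lambda(d\xi)/(\xi\wedge\xi^2)$ on $(0,\infty)$, and let $(\xi_i,\omega_i)$ be a Poisson process of intensity $\nu\otimes P_\omega$. The *response* is

$$G(s):=\begin{cases}
n^2\mathcal D\,s/(2m_4),& m_4<\infty,\\[3pt]
c_0\Lambda(\{0\})\,s+\int\xi\,\bar g(\xi s)\,\nu(d\xi),& m_4=\infty,\ \text{catapult},\\[3pt]
c_0\Lambda(\{0\})\,s+\sum_i\xi_i\,g(\xi_is,\omega_i),& m_4=\infty,\ \text{critical}.
\end{cases} \tag{3}$$

It is continuous and nondecreasing, with $G(0)=0$. Let $r_*\sim\mathcal N(-y,m_2\mathbb E\varphi\varphi^\top)$ be independent of the Poisson process. Put $a_*:=2e^\top r_*/\mu$ in the critical regime and $a_*:=0$ in the catapult regime. The limiting detuning and squared amplitude are

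$$d(s):=d_0-\frac2\mu G(s),\qquad E(s):=a_*^2+4\int_0^sd(t)\,dt. \tag{4}$$

The function $E$ is concave and is almost surely positive for small $s>0$. If $d(\infty)<0$, it therefore has a unique positive zero $s_*$, and $d(s_*)<0$.

Finally, let $e_m$ be a unit top eigenvector of $K_0$ with $e_m^\top e\ge0$. The normalized residual, amplitude and clock of GD are

$$x_k:=\frac{\eta\,r_k}{n\sqrt N},\qquad a_k:=e_m^\top x_k,\qquad s_k:=\frac\epsilon2\sum_{l<k}|x_l|^2.$$

**Theorem 4.2 (Equal-area law).** *Under Assumptions 3.1 and 4.1, the initializations can be coupled with $(r_*,G)$ so that $r_0\to r_*$ and the following holds almost surely on $\{d(\infty)<0\}$. For all large $m$, GD converges to a regular interpolant. As $m\to\infty$,*

$$\sup_{k\ge0}\Big(|a_k^2-E(s_k)|+\Big|\frac{\Delta_k}\epsilon-d(s_k)\Big|\Big)\to0,\qquad s_\infty\to s_*,\qquad \frac{\Delta_\infty}\epsilon\to d(s_*).$$

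*The quantities $\sup_k|x_k|$ and $\sup_k\|K_k-K_0\|/\epsilon$ remain bounded.*

*Proof sketch.* Two successive updates nearly cancel. What remains moves a neuron with $|A|=O(b)$ along $s\mapsto\Phi_{\xi s}\omega$. Much heavier neurons need not follow this flow, but tightness of $\Lambda_b$ makes their total effect on the kernel negligible. Summing over neurons gives $\Delta_k\approx\epsilon d(s_k)$, and hence

$$a_{k+1}^2-a_k^2\approx4d(s_k)(s_{k+1}-s_k).$$

Since $E$ and $d$ have no common zero, the amplitude changes geometrically whenever it is small. This bounds its sum over all time and justifies the expansion. Appendices A–C give the full proof. □

In the catapult regime, the endpoint equation is $\int_0^{s_*}d=0$: the two areas are equal. No condition on the sign of the flip coefficient is needed.

## 5 EQUAL KERNELS AND UNEQUAL RESTITUTION

Put $M(b):=\mathbb E[A^4;|A|\le b]$. Recall that $M$ is *regularly varying with index* $\rho$ if $M(tb)/M(b)\to t^\rho$ for every $t>0$, and *slowly varying* if $\rho=0$. Let $b_m$ solve $mH(b_m)=b_m^2$. We call $\epsilon_m:=H(b_m)$ the *critical window*.

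**Theorem 5.1 (Restitution law).** *Suppose $M$ is regularly varying with index $2-2\gamma$, where $0<\gamma\le1$. Then $\epsilon_m=m^{-\gamma/(1+\gamma)+o(1)}$. Whenever $\delta\to0$ and $\delta/\epsilon_m\to\infty$,*

$$\mathsf R_m(\delta)\xrightarrow{P}\gamma .$$

*In particular, the initialization has restitution $\gamma$. With $b$ chosen so that $H(b)=\delta$, the points $(a_k,\Delta_k/\delta)$ approach, uniformly in $k$ and in probability, the curve*

$$a^2=C(1-d)^{1/\gamma}(d+\gamma),\qquad-\gamma\le d\le1, \tag{5}$$

*for a constant $C>0$. The peak loss is of order $m\delta^{1+1/\gamma+o(1)}$ in probability.*

The hypothesis holds with $\gamma=1$ whenever $m_4<\infty$. If $\Pr(|A|>t)$ is regularly varying with index $-\alpha$ and $2<\alpha\le4$, Karamata's theorem makes $M$ regularly varying with index $4-\alpha$ (Bingham et al., 1987). Thus $\gamma=\min\{1,\alpha/2-1\}$. The curve (5) is an ellipse only when $\gamma=1$.

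For an arbitrary readout law, define $\alpha:=\sup\{p:\mathbb E|A|^p<\infty\}$.

**Theorem 5.2 (Converse and elasticity criterion).** *Suppose $\alpha>2$.*

1. *If the initialization has restitution $\gamma$, then $\gamma=\min\{1,\alpha/2-1\}$.*
2. *It has restitution one if and only if $M$ is slowly varying.*

Slow variation of $M$ is the classical criterion for $A^2$ to lie in the Gaussian domain of attraction, with constant $A^2$ included as a degenerate case. More generally, for nonconstant $A^2$, the hypothesis of Theorem 5.1 says that $A^2$ is attracted to a stable law of index $1+\gamma$ (Feller, 1971, Section XVII.5). The restitution is therefore one less than the stable index of the fluctuations of $\sum_jA_j^2$.

Some laws have no restitution. Take $A$ symmetric with $\Pr(|A|=t_k)\propto2^kt_k^{-4}$, where $t_k=2^{2^k}$. Then $\alpha=4$, so the only candidate is one. It is excluded because $M(t_k)/M(t_k/2)\to2$.

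**Corollary 5.3 (One kernel, every restitution in $(0,1]$).** *Take Softplus ridge features with standard Gaussian weights and biases, distinct inputs in the unit ball, and any labels. For $0<\gamma\le1$, let the readout have Student's distribution with $2+2\gamma$ degrees of freedom, scaled to unit variance. This network has restitution $\gamma$. Its population tangent kernel and limiting initial Gaussian process agree, on all inputs, with those for standard Gaussian readouts.*

## 6 THE CRITICAL WINDOW

When $\delta$ is of order $\epsilon_m$, the initial residual affects the endpoint. A finite fourth moment gives a linear response and recovers the ellipse.

**Corollary 6.1 (Four moments suffice).** *Suppose $m_4<\infty$ and $\delta=\hat d/\sqrt m$ for fixed $\hat d\in\mathbb R$. With probability tending to one, GD converges to a regular interpolant, and*

$$\sqrt m\,\Delta_\infty=-\sqrt{\hat d^{\,2}+2n^2\mathcal D\,(e^\top r_0)^2/\mu^3}+o_P(1).$$

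For $n=1$, this is the endpoint formula of Anonymous (2026). With heavier tails, the response no longer averages over neurons.

**Corollary 6.2 (Stabilization by a Poisson family).** *Suppose $m_4=\infty$, $M$ is as in Theorem 5.1, and $\delta=d_0\epsilon_m$ for fixed $d_0\in\mathbb R$. Use the last line of (3), with $\nu(d\xi)=\gamma(1-\gamma)\xi^{-2-\gamma}d\xi$ and $\Lambda(\{0\})=\mathbf 1_{\{\gamma=1\}}$. With probability tending to one, GD converges to a regular interpolant. Uniformly in time, its loss is $O_P(1)$ and its kernel changes by $O_P(\epsilon_m)$. Moreover,*

$$\Big(\frac{\Delta_\infty}{\epsilon_m},\ \max_j|\omega_j^\infty-\omega_j^0|\Big)\ \Longrightarrow\ \Big(d(s_*),\ \sup_i|\Phi_{\xi_is_*}\omega_i-\omega_i|\Big).$$

*The last coordinate is almost surely positive if $\gamma<1$, and is zero if $\gamma=1$.*

Tail index four is thus also the threshold for order-one motion of individual neurons in the critical window. We do not determine the restitution of finite-variance laws with $\alpha=2$, or of laws with $m_4<\infty$ and $m_3\neq0$.

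## REPRODUCIBILITY STATEMENT

The results are theoretical and are proved in Appendices A–E. No numerical experiments were run.

## AI USE STATEMENT

An AI system posed the question, derived the proofs and wrote the text. The proofs have not been machine-checked.

## A PAIRED UPDATES OF ONE BLOCK

Take $m$ large enough that $b\ge1$ and $\epsilon\le1$. Put

$$\bar\eta:=\frac\eta n,\qquad u:=\frac{\sqrt\epsilon}b,\qquad \ell:=\frac u\epsilon=(b^2\epsilon)^{-1/2},\qquad \chi:=\sqrt\epsilon+|e_m-e|.$$

Since $b^2H(b)=\mathbb E[A^4\wedge b^2A^2]$ increases to $m_4$, the number $\ell$ is bounded, and $\ell\to0$ when $m_4=\infty$. In particular, $b^{-2}=u\ell=O(u)$. The law of large numbers gives $K_0\to\bar K$, and hence $\chi\to0$, in probability.

With $z_k:=ux_k=\bar\eta r_k/\sqrt m$, GD reads

$$\theta_j^{k+1}=\theta_j^k-D\psi(\theta_j^k)^\top z_k. \tag{6}$$

Write $x_k^\perp:=x_k-a_ke_m$. Call an index $k$ *$R$-admissible* if

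$$\epsilon\sum_{l\le k}|x_l|+|x_0|+\sum_{l<k}|x_l+x_{l+1}|+\sum_{l\le k}|x_l^\perp|\le R. \tag{7}$$

All earlier indices are then admissible too, and

$$\max_{l\le k}|x_l|\le R,\qquad s_{k+1}\le R^2,\qquad\sum_{l\le k}|z_l|\le R\ell,\qquad\sum_{l\le k}|z_l|^2\le\frac{R^2}{b^2}. \tag{8}$$

Fix one block and drop its index. Put $w:=\max\{1,|A^0|,|\omega^0|\}$ and $\xi:=(A^0)^2/b^2$.

**Lemma A.1 (Block expansion).** *Let $k$ be $R$-admissible, and let $\vartheta=(1-t)\theta^k+t\theta^{k+1}$ with $t\in[0,1]$. The following hold with deterministic constants.*

*(a) For every block, $|\vartheta|=O_R(w)$ and $|\vartheta-\theta^0|=O_R(wu+w^2/b^2)$.*

*(b) If $w\le Bb$, then $\vartheta=(A^0,\Phi_{\xi s_k}\omega^0)+O_{R,B}(\zeta)$, where $\zeta:=wu+\chi w^2/b^2$.*

*(c) If $w\le T$, then*

$$\vartheta-\theta^0=-D\psi(\theta^0)^\top W-b^{-2}s_kV(\theta^0)+O_{R,T}(\chi u).$$

*Here $W:=\sum_{l<k}z_l+tz_k$ is common to all blocks and satisfies $|W|\le3Ru$.*

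*Proof.* The first three derivatives of $\psi$ are bounded by $C(1+|\theta|)$. Hence $1+|\theta^{l+1}|\le(1+C|z_l|)(1+|\theta^l|)$, and (8) gives $|\theta^l|=O_R(w)$ for $l\le k+1$. These derivatives are therefore $O_R(w)$ along every step, and step $l$ has length $O_R(w|z_l|)$.

For $l<k$, equation (6) gives

$$\theta^{l+2}-\theta^l=-D\psi(\theta^{l+1})^\top(z_l+z_{l+1})+\big[D\psi(\theta^{l+1})-D\psi(\theta^l)\big]^\top z_l. \tag{9}$$

Summed over even $l$, the norms of the first terms total $O_R(wu)$, and those of the second total $O_R(w^2/b^2)$. At most two steps separate $\vartheta$ from the last even iterate with index at most $k$. This proves (a). The same pairing bounds $W$.

By Taylor's theorem, the second term in (9) is

$$-(D^2\psi_{z_l}\nabla\psi_{z_l})(\theta^l)+O_R(w^3|z_l|^3).$$

Its leading part is a linear function of $z_lz_l^\top$ with norm $O_R(w^2)$. Put $\sigma_l:=s_{l+2}-s_l\le\epsilon R^2$, so that $b^{-2}\sigma_l=\frac12(|z_l|^2+|z_{l+1}|^2)$. Then

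$$\|z_lz_l^\top-b^{-2}\sigma_l\,ee^\top\|\le Cu^2\big(R|x_l^\perp|+R|x_l+x_{l+1}|+|x_l|^2|e_m-e|\big).$$

By (7) and (8), these errors sum to $O_R(\chi/b^2)$. Consequently,

$$\theta^{l+2}-\theta^l=-D\psi(\theta^{l+1})^\top(z_l+z_{l+1})-\frac{\sigma_l}{b^2}V(\theta^l)+\mathcal E_l,\qquad\sum_l|\mathcal E_l|=O_R\Big(\frac{w^3u+\chi w^2}{b^2}\Big). \tag{10}$$

Suppose $w\le Bb$, and let constants depend on $R$ and $B$. The first and last terms of (10) total $O(\zeta)$. The readout component of $V$ is $O(w)$, and $w/b^2=O(wu)$, so $A^l=A^0+O(\zeta)$. By (1), the hidden component of $b^{-2}V(\theta^l)$ is then $\frac12\xi\nabla q(\omega^l)+O(\zeta)$. For even $k'\le k$, summing over even $l$ gives

$$\omega^{k'}=\omega^0-\frac\xi2\sum_{l<k'}\sigma_l\nabla q(\omega^l)+O(\zeta).$$

The field $\nabla q$ is bounded and Lipschitz. The points $\Phi_{\xi s_l}\omega^0$ therefore satisfy the same identity, with error $O(\xi^2\sum\sigma_l^2)=O(\xi\epsilon)=O(\zeta)$. Since $\xi\sum\sigma_l\le B^2R^2$, discrete Gronwall proves (b) at even iterates. The remaining steps and clock increment cost $O(wu+\xi\epsilon)=O(\zeta)$.

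If $w\le T$, part (a) places all iterates within $O_{R,T}(u)$ of $\theta^0$. Evaluating $D\psi$ and $V$ at $\theta^0$, in (10) and in the remaining steps, costs $O_{R,T}(u^2)$ in total. The remaining clock increment costs $O_{R,T}(\epsilon/b^2)$, which is of the same order. Since $u\le\chi$, this proves (c). □

## B THE KERNEL RESPONSE

### B.1 A uniform expansion

Integrating along one step gives the exact recursion

$$x_{k+1}=(I-\bar\eta\widetilde K_k)x_k,\qquad\widetilde K_k:=\frac1m\sum_j\int_0^1D\psi\big((1-t)\theta_j^k+t\theta_j^{k+1}\big)D\psi(\theta_j^k)^\top dt. \tag{11}$$

Block variables without a time index now denote initial values. If $m_4=\infty$, put $\mathbf q:=D\varphi D\varphi^\top$ and

$$\mathbf G_m(s):=\frac1{m\epsilon}\sum_jA_j^2\big[\mathbf q(\omega_j)-\mathbf q(\Phi_{\xi_js}\omega_j)\big].$$

If $m_4<\infty$, put instead

$$\mathbf G_m(s)_{ii'}:=\frac s{m_4}\,\mathbb E\big(D^2\psi_i[V,\nabla\psi_{i'}]+D^2\psi_{i'}[V,\nabla\psi_i]\big).$$

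In the latter case, $e^\top\mathbf G_m(s)e=2s\,\mathbb E|V|^2/m_4=G(s)$.

**Lemma B.1 (The clock determines the kernel).** *For each fixed $R$,*

$$Z_{m,R}:=\sup_{k\ R\text{-admissible}}\ \max_{\mathsf K\in\{K_k,\widetilde K_k\}}\Big\|\frac{\mathsf K-K_0}\epsilon+\mathbf G_m(s_k)\Big\|\xrightarrow{P}0,$$

*where an empty supremum is zero.*

*Proof.* Both kernels are averages of products $D\psi(\vartheta)D\psi(\theta^k)^\top$, with $\vartheta$ as in Lemma A.1. On a ball of radius $O(w)$, such a product has size and Lipschitz constant $O(w^2)$. An overline denotes an average over blocks.

*Infinite fourth moment.* Fix $B\ge1$. If $w\le Bb$, Lemma A.1(b) allows us to replace the product by

$$\varphi\varphi^\top(\Phi_{\xi s_k}\omega)+A^2\mathbf q(\Phi_{\xi s_k}\omega)$$

at cost $O_{R,B}(w^2\zeta)$. Since $|\Phi_t\omega-\omega|\le Ct$, the first summand differs from its initial value by $O_{R,B}(w\xi)=O_{R,B}(w^3u)$. If $w>Bb$, Lemma A.1(a) bounds each of the block's terms in $\mathsf K$, $K_0$ and $\epsilon\mathbf G_m$ by $O_R(w^2)$ before averaging. Therefore

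$$Z_{m,R}\le C_{R,B}\,\overline{(\ell w^3+\chi\ell^2w^4)\mathbf 1_{w\le Bb}}+C_R\,\epsilon^{-1}\,\overline{w^2\mathbf 1_{w>Bb}}.$$

The definitions of $H$ and $\Lambda_b$, together with $\mathbb E|\omega|^4<\infty$, give

$$\ell^2\,\mathbb E[w^4;w\le Bb]\le B^2+C,\qquad\epsilon^{-1}\mathbb E[w^2;w>Bb]\le\Lambda_b((B^2,\infty))+C\ell^2. \tag{12}$$

For every $T$, Cauchy–Schwarz gives

$$\ell\,\mathbb E[w^3;w\le Bb]\le\ell T^3+\big((B^2+C)\,\mathbb E[w^2;w>T]\big)^{1/2}.$$

The left side thus tends to zero, because $\ell\to0$ and $\mathbb Ew^2<\infty$. By Markov's inequality and $\chi\to0$, the first term in the bound on $Z_{m,R}$ is $o_P(1)$ for fixed $B$. By (12) and tightness of $\Lambda_b$, the limiting upper bound on the mean of the second tends to zero as $B\to\infty$.

*Finite fourth moment.* Now $\epsilon\asymp u\asymp b^{-2}$ and $b^2\epsilon\to m_4$. The linearized change of entry $(i,i')$ of a block product is

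$$D^2\psi_i[\vartheta-\theta^0,\nabla\psi_{i'}]+D^2\psi_{i'}[\theta^k-\theta^0,\nabla\psi_i],$$

with derivatives evaluated at $\theta^0$. Substitute the two leading terms of Lemma A.1(c) for each displacement. For $w\le T$, the result differs from the true change by $O_{R,T}(\chi\epsilon)$. For $w>T$, both quantities are $O_R(\epsilon w^4)$, using Lemma A.1(a) for the true change. Since $\mathbb Ew^4<\infty$, the averaged error is $o_P(\epsilon)$, uniformly in $k$ and $t$.

The coefficients of $W$ are empirical averages of $D^2\psi_i[\nabla\psi_{i'},\nabla\psi_{i''}]$. Each such integrable function has the form $Ah_1(\omega)+A^3h_3(\omega)$ and has mean zero. As $W=O_R(\epsilon)$, these terms are $o_P(\epsilon)$. By the law of large numbers, the terms containing $V$ equal $-\epsilon\mathbf G_m(s_k)+o_P(\epsilon)$. □

### B.2 The limit of the empirical response

Suppose $m_4=\infty$. Define a random finite measure by

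$$\Xi_mF:=\frac1N\sum_j(\xi_j\wedge\xi_j^2)F(\xi_j,\omega_j).$$

Its mean is $\Lambda_b\otimes P_\omega$. Put $\Xi:=\Lambda\otimes P_\omega$ in the catapult regime. In the critical regime, put

$$\Xi F:=\Lambda(\{0\})\,\mathbb EF(0,\omega)+\sum_i(\xi_i\wedge\xi_i^2)F(\xi_i,\omega_i).$$

The expected total mass is one, so this measure is almost surely finite.

**Lemma B.2 (Joint limit).** *We have $(r_0,\Xi_m)\Rightarrow(r_*,\Xi)$, with the weak topology on finite measures.*

*Proof.* The central limit theorem gives $r_0\Rightarrow r_*$. Tightness of $\Xi_m$ follows from tightness of its mean measures. It remains to identify the joint limit of $r_0$ and $\Xi_mF$ for bounded continuous $F$.

Split $\Xi_mF$ at a continuity point $\kappa>0$ of $\Lambda$. The part with $\xi\le\kappa$ has variance at most $\kappa\|F\|_\infty^2/N$, and its mean tends to $\int_{\xi\le\kappa}F\,d(\Lambda\otimes P_\omega)$. The other part has mean absolute value at most $\|F\|_\infty\Lambda_b((\kappa,\infty))$. If $N\to\infty$, letting $\kappa\to\infty$ finishes the proof.

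If $N\to1$, put $U:=N^{-1}(\xi\wedge\xi^2)F\mathbf 1_{\xi>\kappa}$. Weak convergence of $\Lambda_b$ gives

$$m\,\mathbb E(e^{\mathrm iU}-1)\to\int_{\xi>\kappa}\big(e^{\mathrm i(\xi\wedge\xi^2)F}-1\big)\,d(\nu\otimes P_\omega),$$

which is the characteristic exponent of the corresponding Poisson sum. For $v\in\mathbb R^n$, put $X:=A\varphi_v(\omega)/\sqrt m$. Since $\Pr(\xi>\kappa)=O(1/m)$,

$$\big|\mathbb E(e^{\mathrm iX}-1)(e^{\mathrm iU}-1)\big|\le\frac2{\sqrt m}\,\mathbb E[A^2\varphi_v^2;\xi>\kappa]^{1/2}\Pr(\xi>\kappa)^{1/2}=o(1/m).$$

The joint characteristic function therefore factors in the limit. Finally let $\kappa\downarrow0$, using the mean and variance estimates above. □

The function $F_s(\xi,\omega):=g(\xi s,\omega)/(1\wedge\xi)$ is bounded by $C(1+s)$. It extends continuously to $\xi=0$ with value $\frac s2|\nabla q(\omega)|^2$. Directly from the definitions,

$$e^\top\mathbf G_m(s)e=\Xi_mF_s,\qquad G(s)=\Xi F_s,\qquad\|\mathbf G_m(s)\|\le C(1+s)\,\Xi_m1. \tag{13}$$

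## C PROOF OF THE EQUAL-AREA LAW

### C.1 Coupling

Apply Skorokhod's representation theorem to $(K_0,r_0,\Xi_m,(Z_{m,R})_{R\in\mathbb N})$, omitting $\Xi_m$ if $m_4<\infty$. Then sample each initialization from its conditional law given these statistics. The initializations have their original laws, and all the statistics converge almost surely.

By (13), or by definition when $m_4<\infty$, the functions $\mathbf G_m$ are uniformly bounded on compact intervals and $e^\top\mathbf G_me\to G$ pointwise. Monotonicity and continuity of $G$ make the convergence locally uniform.

Fix an outcome with these properties, with $e^\top r_*\ne0$ and with $d(\infty)<0$. Put $S:=s_*+1$. Below, constants $C$ and those in $O(\cdot)$ may depend on this outcome, but **not on $R$, $m$ or the time index**. Terms $o(1)$ tend to zero for fixed $R$, uniformly in time. The width is taken large after $R$ is fixed.

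### C.2 Tracking on an admissible interval

Suppose $k$ is $R$-admissible and $s_k\le S$. For $l\le k$, put $T_l:=\bar\eta(\widetilde K_l-K_0)/\epsilon$. Since $Z_{m,R}\to0$ and $\bar\eta\to2/\mu$,

$$\|T_l\|\le C,\qquad\delta/\epsilon+e_m^\top T_le_m=d(s_l)+o(1).$$

On $e_m^\perp$, the matrix $I-\bar\eta K_0$ has norm at most some fixed $\varrho_0<1$. Thus (11) yields

$$a_{l+1}=-\big[1+\epsilon(d(s_l)+o(1))\big]a_l+O(\epsilon|x_l^\perp|),\qquad|x_{l+1}^\perp|\le\varrho_0|x_l^\perp|+C\epsilon|x_l|.$$

Put $h_l:=|x_l^\perp|/|a_l|$ and fix $\varrho\in(\varrho_0,1)$. Since $e^\top r_*\ne0$, we have $h_0\le C_0$ for some constant $C_0$. Whenever $h_l\le C_0+1$, the display gives $|a_{l+1}|\ge(1-C\epsilon)|a_l|>0$ and $h_{l+1}\le\varrho h_l+C\epsilon$. Induction gives $h_l\le C_0\varrho^l+C\epsilon$ for $l\le k+1$. Hence, for $l\le k$,

$$a_{l+1}=-(1+\epsilon\beta_l)a_l,\qquad\beta_l=d(s_l)+o(1)+O(\varrho^l). \tag{14}$$

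Since $\epsilon a_l^2=2(s_{l+1}-s_l)/(1+h_l^2)$, squaring gives

$$a_{l+1}^2-a_l^2=4\big[d(s_l)+o(1)+O(\varrho^l)\big](s_{l+1}-s_l).$$

The clock increments are at most $\epsilon R^2$, the function $d$ is continuous, and $a_0\to a_*$. Summation therefore gives

$$a_l^2=E(s_l)+o(1),\qquad l\le k+1. \tag{15}$$

In particular, $|a_l|\le C$. Also $s_{k+1}<S$, because $E\le E(S)<0$ on $[S,\infty)$.

### C.3 Admissibility for all time

Choose $0\le s^-<s^+<s_*$ and $c>0$ such that

$$d\ge2c\ \text{ on }[0,s^-),\qquad E\ge2c^2\ \text{ on }[s^-,s^+),\qquad d\le-2c\ \text{ on }[s^+,S].$$

In the critical regime we take $s^-=0$, since $a_*\ne0$. In the catapult regime a small $s^->0$ works, since $d_0>0$. For $s_l$ in these three intervals, (14) and (15) give, respectively,

$$\begin{aligned}
c\epsilon|a_l|&\le|a_{l+1}|-|a_l|+C\epsilon\varrho^l,\\
c\epsilon|a_l|&\le\epsilon a_l^2\le2(s_{l+1}-s_l),\\
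c\epsilon|a_l|&\le|a_l|-|a_{l+1}|+C\epsilon\varrho^l.
\end{aligned}$$

The clock is increasing, so each interval corresponds to consecutive indices. All three bounds telescope, giving $\epsilon\sum_{l\le k+1}|a_l|\le C$. It follows that

$$\sum_{l\le k+1}|x_l^\perp|\le C\sum_{l\le k+1}(\varrho^l+\epsilon)|a_l|\le C,$$

$$\sum_{l\le k}|x_l+x_{l+1}|\le C\epsilon\sum_{l\le k}|a_l|+2\sum_{l\le k+1}|x_l^\perp|\le C.$$

Thus the left side of (7) at index $k+1$ is bounded by a constant independent of $R$. The same is true at index zero. Fix an integer $R$ larger than both constants. For all large $m$, induction shows that every index is $R$-admissible and that $s_k\le S$.

### C.4 The endpoint

At each such width, $\sum_k|z_k|<\infty$. By (6) and Lemma A.1(a), every block converges, and the limit interpolates. Lemma B.1 gives $\sup_k\|K_k-K_0\|=O(\epsilon)$, so the interpolant is regular. The top spectral gap gives

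$$\lambda_{\max}(K_k)=\lambda_{\max}(K_0)+e_m^\top(K_k-K_0)e_m+O(\epsilon^2).$$

Hence $\Delta_k/\epsilon=d(s_k)+o(1)$, uniformly in $k$.

Letting $k\to\infty$ in (15) gives $E(s_\infty)=o(1)$. We cannot have $s_\infty<s^-$, for then (14) would make the nonzero sequence $|a_k|$ eventually increase. The only zero of $E$ in $[s^-,S]$ is $s_*$. Thus $s_\infty\to s_*$, which completes the proof of Theorem 4.2. □

## D PROOFS OF THE RESTITUTION LAWS

### D.1 Regularly varying readouts

*Proof of Theorem 5.1.* Fubini gives $H(b)=2\int_b^\infty M(t)t^{-3}dt$. For $M$ regularly varying with index $\rho<2$, Karamata's theorem states that $\int_b^\infty M(t)t^{-3}dt\sim M(b)b^{-2}/(2-\rho)$. Thus $H(b)\sim M(b)/(\gamma b^2)=b^{-2\gamma+o(1)}$, which gives the order of $\epsilon_m$. For $x>0$,

$$\int_{[0,x]}(1\vee\xi)\,\Lambda_b(d\xi)=\frac{M(b\sqrt x)}{b^2H(b)}\longrightarrow\gamma x^{1-\gamma}. \tag{16}$$

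If $\gamma=1$, the vague limit of $\Lambda_b$ is the unit mass at zero. If $\gamma<1$, it has density $\gamma(1-\gamma)\xi^{-\gamma}/(1\vee\xi)$. Both limits are probability measures, so the convergence is weak. In both cases $\nu(d\xi)=\gamma(1-\gamma)\xi^{-2-\gamma}d\xi$.

Choose $b$ with $H(b)=\delta$. Then $b\to\infty$ and eventually $b\le b_m$, so $N\ge\delta/\epsilon_m\to\infty$. This is the catapult regime with $d_0=1$. If $\gamma=1$, the response is linear with positive slope. Otherwise,

$$G(s)=s^\gamma\,\gamma(1-\gamma)\int_0^\infty\bar g(t)\,t^{-1-\gamma}dt,$$

and the integral is finite and positive because $\bar g\asymp1\wedge t$. In either case, for some $c>0$,

$$d(s)=1-cs^\gamma,\qquad E(s)=\frac{4s}{1+\gamma}\big(d(s)+\gamma\big).$$

Hence $d(s_*)=-\gamma$, and Theorem 4.2 gives $\mathsf R_m(\delta)\to\gamma$. Eliminating $s$ gives (5).

The loss equals $N|x_k|^2/(2n\bar\eta^2)$. The vectors $x_k$ are bounded, and $\sup_ka_k^2\to\max E>0$ because the clock increments vanish uniformly. The peak loss is therefore of order $N=m\delta/b^2=m\delta^{1+1/\gamma+o(1)}$.

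If (2) failed, its expectation would stay bounded below along some $\delta_i\downarrow0$ and arbitrarily large widths $m_i$. Choosing these widths so that $\delta_i/\epsilon_{m_i}\to\infty$ contradicts the convergence just proved. □

### D.2 The converse

*Proof of Theorem 5.2.* Theorem 5.1 covers the case $m_4<\infty$ and the sufficiency of slow variation. Suppose that $m_4=\infty$ and that the initialization has restitution $\gamma$. For $\tau>0$, define

$$\mathcal G(\tau):=\mathbb E[A^2\bar g(A^2\tau)],\qquad I(\tau):=\frac1\tau\int_0^\tau\mathcal G,\qquad\iota(\tau):=\frac{\tau I'(\tau)}{I(\tau)}=\frac{\mathcal G(\tau)}{I(\tau)}-1.$$

These functions are continuous, and $I(\tau)\asymp H(\tau^{-1/2})$. Call a sequence $\tau_i\to0$ *tight* if the measures $\Lambda_{b_i}$ are tight, where $b_i:=\tau_i^{-1/2}$. For $B\ge1$, we have $\Lambda_b((B^2,\infty))\le H(Bb)/H(b)$. A sufficient condition for tightness is therefore that, for some fixed $\kappa>0$,

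$$I(t\tau_i)\le t^\kappa I(\tau_i)\qquad(0<t\le1). \tag{17}$$

*Step 1: $\iota(\tau_i)\to\gamma$ along every tight sequence.* It suffices to consider a subsequence on which $\Lambda_{b_i}$ converges. Let $G$ be its catapult response. Then $\mathcal G(s\tau_i)/H(b_i)\to G(s)$, and dominated convergence gives $I(\tau_i)/H(b_i)\to\int_0^1G>0$.

Take $\delta_i:=2I(\tau_i)/\mu$. By (2), we can choose widths $m_i$ so large that $N\to\infty$ and $\mathsf R_{m_i}(\delta_i)\to\gamma$ in probability. Here $d_0=\frac2\mu\int_0^1G$, so $E(1)=0$. Also $d(1)<0$, since $G$ is continuous and nondecreasing with $G(0)=0<G(1)$. Theorem 4.2 applies with $s_*=1$ and gives

$$\gamma=\frac{G(1)}{\int_0^1G}-1=\lim_i\iota(\tau_i).$$

*Step 2: a tight sequence exists, and $\gamma>0$.* Choose $p\in(2,4)$ with $\mathbb E|A|^p<\infty$, and choose $0<\kappa<p/2-1$. Since $H(b)\le b^{2-p}\mathbb E|A|^p$, we have $I(\tau)/\tau^\kappa\to0$ as $\tau\downarrow0$. Let $\tau_i$ maximize this ratio on $(0,1/i]$. Then (17) holds, and letting $t\uparrow1$ in it gives $\iota(\tau_i)\ge\kappa$. Step 1 gives $\gamma\ge\kappa$.

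*Step 3: $\iota(\tau)\to\gamma$ as $\tau\downarrow0$.* Otherwise, for some $\varepsilon\in(0,\gamma)$, the set $\{|\iota-\gamma|\ge\varepsilon\}$ accumulates at zero. This set is closed in $(0,\infty)$. For large $i$, let $\tau_i'$ be its least point in $[\tau_i,\infty)$, with $\tau_i$ from Step 2. Then $\tau_i'\to0$, and $\iota\ge\gamma-\varepsilon$ on $[\tau_i,\tau_i')$.

Integrate this bound and combine it with (17) at $\tau_i$. The result is (17) at $\tau_i'$, with exponent $\min\{\kappa,\gamma-\varepsilon\}$. Thus $(\tau_i')$ is tight, contradicting Step 1.

*Step 4: the value of $\gamma$.* Integrating Step 3 gives $H(b)=b^{-2\gamma+o(1)}$. Since $b^2H(b)$ is nondecreasing, $\gamma\le1$. For $2<p<4$, Fubini gives

$$\int_0^\infty b^{p-3}H(b)\,db=\Big(\frac1{p-2}+\frac1{4-p}\Big)\mathbb E|A|^p.$$

In this range, the moment is finite when $p<2+2\gamma$ and infinite when $p>2+2\gamma$. Thus $\min\{\alpha,4\}=2+2\gamma$, which proves part 1.

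*Step 5: the elastic case.* Suppose $\gamma=1$. By Step 3, condition (17) holds with $\kappa=1/2$ at all small $\tau$, so every sequence tending to zero is tight. Since $\mathcal G=(1+\iota)I$, we also have $\mathcal G(s\tau)/\mathcal G(\tau)\to s$. Every limit point $\Lambda$ of $\Lambda_b$ therefore has a linear response, and

$$G(1)=\frac{G(s)}s=\int\frac{\bar g(\xi s)}{s(1\wedge\xi)}\,\Lambda(d\xi)\qquad(s>0),$$

where the integrand equals $c_0$ at $\xi=0$. As $s\downarrow0$, Fatou's lemma gives $G(1)\ge c_0$. As $s\to\infty$, dominated convergence gives $G(1)=c_0\Lambda(\{0\})$. Hence $\Lambda$ is the unit mass at zero.

The identity in (16) now gives $M(tb)/(b^2H(b))\to1$ for every $0<t\le1$. Thus $M$ is slowly varying. □

### D.3 The Softplus family

*Proof of Corollary 5.3.* Softplus has bounded derivatives of orders one to three. Both the population kernel and the output covariance depend on the centered readout law only through $m_2=1$. For the stated inputs and hidden law, the kernel is positive definite with positive entries (Anonymous, 2026, proof of Corollary C.2). Perron–Frobenius gives a simple top eigenvalue and an eigenvector $e$ with positive entries.

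Consequently $\varphi_e>0$. Its bias derivative is positive, so $q>0$, while $q\to0$ as the bias tends to $-\infty$. Thus $q$ is nonconstant, and Gaussian full support gives $c_0>0$. Assumption 3.1 holds. Student's distribution has tail index equal to its degrees of freedom, so Theorem 5.1 applies. □

## E PROOFS FOR THE CRITICAL WINDOW

In both proofs take $b=b_m$, so that $N=1$. Appendix D.1 supplies the limit of $\Lambda_b$.

*Proof of Corollary 6.1.* We have $m\epsilon_m^2=b_m^2H(b_m)\to m_4$, so $d_0=\hat d/\sqrt{m_4}$. By (3), $d(s)=d_0-cs$ with $c=n^2\mathcal D/(\mu m_4)>0$. Then $d^2+cE/2$ is constant, and

$$d(s_*)=-\sqrt{d_0^2+ca_*^2/2}.$$

Substitute $a_*=2e^\top r_*/\mu$ and use $r_0\to r_*$ in the coupling of Theorem 4.2. □

*Proof of Corollary 6.2.* We first check that $G(\infty)=\infty$. For $\gamma=1$, this follows from $G(s)=c_0s$. For $\gamma<1$, monotone convergence gives $G(\infty)=\sum_i\xi_ig(\infty,\omega_i)$. A Poisson sum of a nonnegative function $f$ diverges almost surely when $1\wedge f$ has infinite integral against the intensity (Kingman, 1993, Section 3.2). This applies because $\int_0^1\xi\,\nu(d\xi)=\infty$ and $g(\infty,\omega)>0$ with positive probability. Theorem 4.2 now gives the claims about convergence, loss, kernel and detuning.

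By (12),

$$\Pr\big(\max_jw_j>Bb\big)\le\frac{m\,\mathbb E[w^2;w>Bb]}{B^2b^2}\le\frac C{B^2}.$$

On the complementary event, $\zeta\le B\sqrt\epsilon+B^2\chi$ for every block. Lemma A.1(b) and Appendix C.3 therefore give

$$\max_j|\omega_j^\infty-\Phi_{\xi_js_\infty}\omega_j^0|\xrightarrow{P}0.$$

Blocks with $\xi_j\le\kappa$ have flow displacement at most $C\kappa s_\infty$. In the coupling, $\Xi_m\to\Xi$ implies that the points with $\xi_j>\kappa$ converge to the finitely many Poisson points in that region. Since $s_\infty\to s_*$, letting $\kappa\downarrow0$ proves the joint limit.

If $\gamma<1$, there are infinitely many independent marks, so almost surely some mark has $\nabla q(\omega_i)\ne0$. The flow strictly decreases $q$ from that mark, and its displacement at time $\xi_is_*>0$ is nonzero. If $\gamma=1$, the Poisson process is empty. □
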